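# MED-E2D: The Price of Delayed Feedback in General Stochastic Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed feedback is commonly held to multiply regret in adversarial problems and only to add to it in stochastic ones. The second claim is known for small action sets and for particular structured models. We determine what happens in a general stochastic decision problem with finitely many candidate models. Let $r(T)$ be the regret rate without delay, $\sigma$ the queue length, $L$ the logarithm of the number of models, and $m=\min\{\sigma,L\}$. We prove that **the worst-case regret under delay is $m\,r(T/m)$**, up to logarithmic factors and an additive $O(\sigma L)$. Delay is therefore multiplicative even in stochastic problems: a class of only $T^{O(\sigma)}$ models can have regret $\sqrt T$ without delay and $\Omega(\sqrt{\sigma T})$ with it. The multiplier, however, stops growing at $\sigma=L$. The upper bound holds for unknown, out-of-order delays and arbitrary context sequences, and does not depend on the number of actions. Its algorithm, **MED-E2D**, also retains the Decision-Estimation Coefficient regret bound, at an additive cost that is optimal for every delay sequence.

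## 1 Introduction

Structured bandits, contextual bandits and episodic reinforcement learning share one template. A learner takes an action and observes an outcome drawn from an unknown member of a known model class [7]. Without delay, the difficulty of the problem is summarized by a regret rate $r(T)$.

In practice the outcome of round $t$ may arrive $d_t$ rounds later. The rounds in flight form a *queue*, whose largest size we call $\sigma$. Joulani, György and Szepesvári [3] gave two general reductions. Running $\sigma$ copies of an undelayed algorithm always gives regret $O(\sigma\,r(T/\sigma))$. In stochastic problems without contexts, buffering outcomes gives $r(T)+O(\sigma|\mathcal A|)$, where $\mathcal A$ is the action set. They concluded that delay is multiplicative for adversarial problems and additive for stochastic ones, and left matching lower bounds open. The additive bound is vacuous when actions are policies or range over any other large set. We ask what delay costs when the model class is small but the action set need not be.

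**Why stochastic problems can amplify delay.** A learner can acquire at most $L=\log|\mathcal M|$ nats about a model in a class $\mathcal M$. It is natural to guess that it needs to wait once per nat, for a total cost of $O(\sigma L)$. This guess is false. We construct a problem in which a few nats suffice to act optimally, provided they are collected along one long chain of weak clues. A delayed learner must either follow the chain $\sigma$ times more slowly or collect order $L$ nats.

**Why the amplification stops.** Amoh, Parker and Marrero [1] study delayed bilevel optimization. They re-evaluate late feedback at the current iterate and charge staleness to the queue length times a *sum of squared per-step movements*. Our analysis has a similar accounting for a posterior distribution. Its squared movements sum to $O(L)$, so only $O(L)$ queues can straddle a large movement. A second sum-of-squares argument lets us re-evaluate an arbitrary undelayed algorithm on our current estimate of the model, where it does not have to wait.

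**Contributions.** **(1)** *Algorithm.* MED-E2D acts on a per-action median of a tempered posterior and needs no knowledge of the delays. **(2)** *Upper bounds.* The multiplier $\sigma$ in the general reduction can be replaced by $\min\{\sigma,L\}$ (Theorem 1). This rests on a decomposition of regret into exploration, estimation and queue terms (Theorem 3). **(3)** *Lower bounds.* The multiplier and the queue term are both necessary (Theorem 2).

### 1.1 Related Work

Table 1 places these results. The reduction by parallel copies is due to Weinberger and Ordentlich [2], who proved it optimal for adversarial full-information prediction. It was extended to general feedback and delays in [3]. Bounds with a separate delay term are known for generalized linear bandits [4], for problems that admit algorithms with few batches [5], and for contextual bandits [6]. Each uses the structure of its setting.

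The Decision-Estimation Coefficient (DEC) and the Estimation-to-Decisions (E2D) rule were introduced in [7] and sharpened in [8], both for immediate feedback. Our Proposition 2 adapts their lower-bound technique. We also use tempered posteriors [9], the metric median [10, 11], and a form of Hellinger subadditivity [12, 13]. Our hard instance is a noisy version of pointer chasing [14], and we shrink it by the random-codebook argument of channel resolvability [15]. From [1] we take the term *staleness amplification*. We use none of its theorems.

**Table 1.** General guarantees under delay.

| Method | Problems | Contexts | Regret | Open gap |
|---|---|---|---|---|
| Parallel copies [2, 3] | any | yes | $O(\sigma\,r(T/\sigma))$ | tightness for small stochastic classes |
| Buffering [3] | stochastic | no | $r(T)+O(\sigma\lvert\mathcal A\rvert)$ | large action sets |
| E2D [7] | stochastic | yes | $T\,\mathrm{dec}_\gamma+O(\gamma L)$ | no delays |
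| **Theorem 3** | stochastic | yes | $T\,\mathrm{dec}_\gamma+O(\gamma L+\sigma L)$ | |
| **Theorem 1** | stochastic | yes | $\tilde O(m\,r(T/m))+O(\sigma L)$ | |

## 2 Problem Formulation

### 2.1 Stochastic Decision Making with Delayed Feedback

A *problem* consists of a context set, a finite action set $\mathcal A$, an outcome space and a finite class $\mathcal M$ of models. Every outcome includes a reward in $[0,1]$. A model $M$ assigns an outcome distribution $M(x,a)$ to each context and action. Write $f^M(x,a)$ for its mean reward and
$$g^M(x,a)=\max_{a'}f^M(x,a')-f^M(x,a)$$
for its gap.

In round $t=1,\dots,T$, the learner sees $x_t$ and plays $a_t$. An outcome $y_t\sim M^*(x_t,a_t)$ is drawn, and $(t,y_t)$ is delivered at the end of round $t+d_t$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T g^{M^*}(x_t,a_t).$$
We may assume $d_t\le T-t$, since later deliveries affect no action.

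The queue is $Q_t=\{s\le t:s+d_s\ge t\}$, and $\sigma=\max_t|Q_t|$. The queue includes the current round, so a constant delay $d<T$ gives $\sigma=d+1$. A finer measure of delay is the number of rounds that $k$ queues can cover:
$$\Phi(k)=\max_{u_1,\dots,u_k\in[T]}\,|Q_{u_1}\cup\dots\cup Q_{u_k}|.$$
The function $\Phi$ is nondecreasing and subadditive. It satisfies $\Phi(k)\le\min\{T,k\sigma\}$, with equality for constant delays.

### 2.2 The Price of Delay

A *rate* is a function $r:[1,\infty)\to[1,\infty)$ such that $r(t)/\sqrt t$ is nondecreasing and $r(t)/t$ is nonincreasing. Examples are $r(t)=Ct^\alpha$ with $C\ge1$ and $\alpha\in[1/2,1]$. Every rate is nondecreasing and satisfies $r(t)\ge\sqrt t$.

A problem *has rate $r$* if, for every horizon $n$, some algorithm with immediate feedback has regret at most $r(n)$ for every model in $\mathcal M$ and every context sequence.

Let $V(T,\sigma,L,r)$ be the supremum of the minimax regret under constant delay $\sigma-1$, over all problems with rate $r$ and $\log|\mathcal M|\le L$. Our goal is to determine $V$. Logarithms are natural, and
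$$m=\min\{\sigma,L\},\qquad \lambda=\log(10T).$$

## 3 MED-E2D Algorithm

The algorithm combines a tempered posterior, a median and the E2D rule.

### 3.1 Building Blocks

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Hellinger distance $H$ is a metric, and total variation satisfies $\mathrm{TV}\le H$.

**Tempered posterior.** Let $\phi_M(\cdot\mid x,a)$ be the density of $M(x,a)$ with respect to $\sum_{M'\in\mathcal M}M'(x,a)$. We keep the distribution
$$q(M)\ \propto\prod_{s\text{ delivered}}\sqrt{\phi_M(y_s\mid x_s,a_s)}.\tag{1}$$

**Per-action median.** Fix $(x,a)$. The *radius* of $M\in\mathcal M$ is the least $\varrho$ such that
$$q\{M':H(M(x,a),M'(x,a))\le\varrho\}>1/2.$$
Define $\mathrm{med}_q(x,a)=M(x,a)$ for a model $M$ of least radius. Different actions may select different models. All ties are broken by a fixed rule.

**Estimation-to-Decisions.** A *reference* $\bar M$ is any assignment of outcome distributions to actions. For $\gamma>0$, set
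$$\mathrm{dec}_\gamma=\sup_{x,\bar M}\ \min_{p\in\Delta(\mathcal A)}\ \max_{M\in\mathcal M}\ \mathbb E_{a\sim p}\Big[g^M(x,a)-\gamma H^2\big(M(x,a),\bar M(a)\big)\Big].\tag{2}$$
This is the DEC of [7], with unrestricted references as in [8]. Taking a reference from $\mathcal M$ shows that $\mathrm{dec}_\gamma\ge0$.

### 3.2 Per-Round Procedure

> **Algorithm 1: MED-E2D**
>
> **Input:** class $\mathcal M$ and parameter $\gamma$. Initialize $q$ to be uniform.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$. Set $\bar M_t(a)=\mathrm{med}_q(x_t,a)$ for every $a$.
> 2. Let $p_t$ attain the minimum in (2) for $(x_t,\bar M_t)$. Play $a_t\sim p_t$.
> 3. Update $q$ by (1) with all outcomes delivered in this round.

Parallel copies are preferable when the queue is short. The following rule chooses between the two methods online.

> **Algorithm 2: queue-adaptive MED-E2D**
>
> **Input:** $\mathcal M$, $T$, $L$ and $r$.
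> 1. While $|Q_t|\le L$, give round $t$ to the lowest-numbered copy that is not waiting for an outcome. Each copy runs the undelayed algorithms for horizons $1,2,4,\dots$ in succession, on its own rounds.
> 2. At the first round with $|Q_t|>L$, switch permanently to a fresh run of Algorithm 1, ignoring outcomes of earlier rounds. Use $\gamma=321\,r(n)$, where $n$ is the largest power of two not exceeding $T/L$.

### 3.3 Cost and Memory

Algorithm 1 stores $|\mathcal M|$ weights and at most $\sigma$ pending context–action pairs. Each round computes $O(|\mathcal A||\mathcal M|^2)$ distances and solves one linear program. Our results concern statistical complexity, and we make no claim of efficiency for large classes.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Assumptions

**(A1)** $M^*\in\mathcal M$ and $\log|\mathcal M|\le L$ for an integer $L\ge1$.

**(A2)** Contexts and delays are arbitrary and unknown to the learner, but fixed before play begins.

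**(A3)** The problem has rate $r$.

### 4.2 Regret of MED-E2D

We first ask how much delay can inflate the regret of an arbitrary problem.

**Theorem 1 (Saturation).** *Under (A1)–(A3), Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\begin{cases}7\,\sigma\,r(T/\sigma)&\text{if }\sigma\le L,\\[2pt] C\lambda\,L\,r(T/L)+34\,\Phi(L)&\text{if }\sigma>L,\end{cases}$$
*where $C$ is a universal constant.*

The first line is the bound of [2, 3]. The second says that a queue longer than $L$ increases regret only through the additive term $\Phi(L)\le\sigma L$.

### 4.3 Staleness Amplification Lower Bound

We next ask whether a better algorithm could remove the multiplier or the additive term.

**Theorem 2 (Staleness amplification).** *Fix a rate $r$ and a horizon $T$.*

*(a) Let $1\le\sigma\le T$ and $L\ge20\lambda$, and put $m'=\min\{\sigma,L/\lambda,T/\lambda\}$. There is a problem without contexts, with rate $r$ and $\log|\mathcal M|\le L$, such that under constant delay $\sigma-1$ every algorithm has*
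$$\max_{M^*\in\mathcal M}\mathrm{Reg}_T\ \ge\ \tfrac1{40}\min\{T,\ m'\,r(T/m')\}.$$

*(b) For every delay sequence and every $L\ge1$, there are a two-action problem with rate $r$ and $\log|\mathcal M|\le L$, and a context sequence, such that every algorithm has*
$$\max_{M^*\in\mathcal M}\mathrm{Reg}_T\ \ge\ \tfrac12\min\{1,r(L)/L\}\,\Phi(L).$$

Both parts hold even if the learner knows the delays in advance. With Theorem 1, they determine the price of delay.

**Corollary 1.** *Let $20\lambda\le L\le T$. Up to a factor $O(\lambda^{3/2})$,*
$$V(T,\sigma,L,r)\asymp\begin{cases}\min\{T,\ m\,r(T/m)\}&\text{if }\sigma\le\max\{L,r(T/L)\},\\[2pt]\min\{T,\ L\,r(T/L)+\sigma L\}&\text{if }\sigma>L\text{ and }r(L)\ge L.\end{cases}$$

The first case includes every horizon $T\ge\sigma^2L$. If $r(L)\ge L$, the two cases together cover every delay.

### 4.4 Regret Decomposition

Theorem 1 follows from a bound in which delay is separated from exploration.

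**Theorem 3 (Decomposition).** *Under (A1)–(A2), Algorithm 1 satisfies, for every $\gamma>0$,*
$$\mathrm{Reg}_T\le\underbrace{T\,\mathrm{dec}_\gamma}_{\text{exploration}}+\underbrace{40\,\gamma L}_{\text{estimation}}+\underbrace{34\,\Phi(L)}_{\text{queue}}.$$

Up to constants, the first two terms are the undelayed E2D bound. The queue term is not multiplied by $\gamma$, which typically grows with $T$. By Theorem 2(b) with $r(t)=t$, regret $\Phi(L)/2$ can be forced under every delay sequence. The problem used there has undelayed regret at most $L$.

### 4.5 Posterior Stability and Simulation

Two propositions carry the upper bounds. List the outcomes in order of delivery, breaking ties by round. Let $q_k$ be the posterior after $k$ deliveries, and let $\mathcal H_k$ be the $\sigma$-field generated by the first $k$ delivered action–outcome pairs. If the $k$th delivery comes from round $t$, put
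$$v_k=\mathbb E_{M\sim q_{k-1}}H^2\big(M(x_t,a_t),M^*(x_t,a_t)\big).$$
Thus a late outcome is evaluated against the posterior that is current when it arrives.

**Proposition 1 (Posterior stability).** *Under (A1)–(A2), Algorithm 1 satisfies $\mathbb E\sum_{k=1}^Tv_k\le2L$. Moreover, for any $(\mathcal H_k)$-stopping times $0=\kappa_0\le\kappa_1\le\dots\le\kappa_T=T$,*
$$\mathbb E\sum_{j=1}^T\log\Big(1+4\,\mathrm{TV}^2(q_{\kappa_j},q_{\kappa_{j-1}})\Big)\le2L.$$

This bounds the squared movements of the posterior along any adapted partition of its path. The next proposition converts the undelayed algorithms into a distribution over actions that can be played without waiting.

**Proposition 2 (Simulation).** *Under (A3), for every $n=2^J$ with integer $J\ge0$,*
$$\mathrm{dec}_{321\,r(n)}\le(2J+7)\,\frac{r(n)}{n}.$$

## 5 Consequences

**There is no general additive law.** Take $r(t)=\sqrt t$ and $L=\lceil20\sigma\lambda\rceil$, with $T\ge L$. Theorem 2(a) gives a class of $T^{O(\sigma)}$ models with undelayed regret at most $\sqrt T$ and delayed regret at least $\sqrt{\sigma T}/40$. Parallel copies are optimal for this class up to a constant. Fixing a large $\sigma$ and letting $T$ grow rules out every bound of the form
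$$O(r(T))+\mathrm{poly}(\sigma,\log|\mathcal M|,\log T).$$

**Standard rates.** For $L\ge20\lambda$ and $T\ge\sigma^2L$, Corollary 1 gives the following worst-case regrets.

| Undelayed rate | Parallel copies | Optimal, up to logarithms |
|---|---|---|
| $T^{1/2}$ | $\sigma^{1/2}T^{1/2}$ | $\min\{\sigma,L\}^{1/2}\,T^{1/2}$ |
| $T^{2/3}$ | $\sigma^{1/3}T^{2/3}$ | $\min\{\sigma,L\}^{1/3}\,T^{2/3}$ |

**When delay is additive.** If $\mathrm{dec}_\gamma\le\beta/\gamma$ for all $\gamma$, Theorem 3 gives regret $13\sqrt{\beta TL}+34\,\Phi(L)$. More generally, delay is additive, up to constants, on every problem for which the undelayed E2D bound is tight. Amplification requires a problem on which immediate feedback allows a learner to beat that bound.

## 6 Conclusion

In general stochastic decision making, delay multiplies regret as it does in adversarial problems until the queue length reaches about $\log|\mathcal M|$. Beyond that point its cost is additive. The transition occurs because the posterior has a bounded budget of squared movement.

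**Limitations and Future Work.** Our bounds differ by logarithmic factors. When $r(L)<L$, the additive terms in Theorems 1 and 2(b) also differ by a factor $L/r(L)$, which matters only for $\sigma>\max\{L,r(T/L)\}$. The instance in Theorem 2(a) has $\log|\mathcal A|=\tilde\Theta(T/m)$, so it does not exclude an additive term polynomial in $\log|\mathcal A|$. We do not treat rates below $\sqrt T$, or contexts and delays that react to the learner.

## Appendix A: Proofs

Theorem 1 uses Theorem 3 and Proposition 2. Theorem 3 uses Proposition 1. The proofs of Theorem 2 and of the two propositions use none of the other results.

### A.1 Proof of Theorem 1 (Saturation)

**Step 1 (before the switch).** At round $t$, exactly $|Q_t|-1$ copies are waiting, so at most $m$ copies are ever used. The assignment of rounds to copies depends only on the delays. Each copy therefore faces an undelayed problem with a fixed context sequence.

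A copy that plays $n_i\ge1$ rounds has regret at most
$$\sum_{j\ge0:\,2^j\le n_i}r(2^j)\le\frac{r(n_i)}{1-2^{-1/2}}\le3.5\,r(n_i).$$
The monotonicity of $r(t)$ and of $r(t)/t$ gives $r(n_i)\le(1+n_im/T)\,r(T/m)$. Since $\sum_in_i\le T$, the copies incur at most $7m\,r(T/m)$ in total. If $\sigma\le L$, no switch occurs and the proof is complete.

**Step 2 (after the switch).** Suppose $\sigma>L$, so that $m=L<T$. The switching time is deterministic, and discarding earlier rounds cannot increase $\Phi$. Write $n=2^J$, so that $T/(2L)<n\le T/L$. Theorem 3 and Proposition 2 bound the remaining regret by
$$(2J+7)\frac{T\,r(n)}n+40\cdot321\,L\,r(n)+34\,\Phi(L)\le(4J+12854)\,L\,r(T/L)+34\,\Phi(L).$$
Add Step 1 and use $J\le\log_2T$. ∎

### A.2 Proof of Theorem 2 (Staleness amplification)

For part (a), we first build a very large class that is easy without delay and hard with it. We then show that a random subclass of size $\lfloor e^L\rfloor$ remains hard against all algorithms at once.

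#### Part (a)

**Step 1 (construction).** Set
$$\varepsilon^2=\min\Big\{1,\frac L{4T}\Big\},\qquad n=\Big\lceil\max\Big\{\frac{8T}\sigma,\frac{32\lambda}{\varepsilon^2}\Big\}\Big\rceil,$$
$$B=10T^2(n+1),\qquad\Delta=\min\Big\{1,\frac{r(4n)}{4n}\Big\}.$$
We have $32\lambda/\varepsilon^2=\max\{32\lambda,128\lambda T/L\}$, $\lambda\le3T$ and $L\ge20\lambda$. Hence
$$n\le96T\qquad\text{and}\qquad n\le129\,T/m'.\tag{3}$$

A *letter* is a pair $(b,z)$ consisting of a label $b\in[B]$ and a sign $z\in\{\pm1\}$. Actions are words of at most $n$ letters. Words of length $n$ are *leaves*. The others, including the empty word, are *internal*.

A model is a table $\theta$ of signs $\theta(u,b)$, one for each internal word $u$ and label $b$. A leaf $w=((b_1,z_1),\dots,(b_n,z_n))$ is *good* for $\theta$ if
$$S_\theta(w):=\sum_{i=1}^nz_i\,\theta(w_{<i},b_i)\ \ge\ \varepsilon n/2,$$
where $w_{<i}$ is the prefix of length $i-1$. Outcomes are generated as follows.

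- An internal word $u$ returns reward $0$ and the letter $(b,z)$ with probability $\dfrac{1+\varepsilon z\,\theta(u,b)}{2B}$.
- A leaf returns a uniform letter. Its reward is $\Delta$ if it is good and $0$ otherwise.

Every model has a good leaf, obtained by choosing $z_i=\theta(w_{<i},b_i)$. All actions other than good leaves therefore have gap $\Delta$.

**Step 2 (every subclass has rate $r$).** Without delay, start at the empty word. Repeatedly play the current word and append the returned letter. After $n$ steps, play the resulting leaf. Keep playing it if it pays $\Delta$, and otherwise restart.

The terms of $S_\theta$ for this leaf are independent signs of mean $\varepsilon$. By Hoeffding's inequality, an attempt fails with probability at most $e^{-\varepsilon^2n/8}\le1/2$. The expected number of suboptimal rounds is thus at most $2(n+1)\le4n$. The regret at any horizon $t$ is at most $\Delta\min\{t,4n\}$, which is at most $r(t)$ by the monotonicity of $r(t)/t$ and $r(t)$.

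**Step 3 (delay forces short chains).** Fix a deterministic learner under constant delay $\sigma-1$. Call a run a *success* if it ever plays a good leaf. Replacing all reported rewards by $0$ changes nothing up to the first such play, so it preserves the probability of success. We work with this masked process. A transcript is then $\zeta=(a_t,\hat b_t,\hat z_t)_{t\le T}$, where $(\hat b_t,\hat z_t)$ is the letter returned for round $t$.

Call $\zeta$ *regular* if, for every $t$, the label $\hat b_t$ differs from $\hat b_1,\dots,\hat b_{t-1}$ and from every label in the actions $a_{t'}$ with $t'<t+\sigma$. There are at most $T(n+1)$ such labels, and all are determined by outcomes of rounds before $t$. Under every model, $\hat b_t$ is uniform given those outcomes. Hence
$$\Pr(\zeta\text{ is not regular})\le T^2(n+1)/B=1/10.$$

Say that round $t$ *observes* the table entry $(a_t,\hat b_t)$ if $a_t$ is internal. In a regular transcript, no entry is observed twice.

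Take any leaf $w$. Suppose its entries $(w_{<i},b_i)$ at positions $i_1<\dots<i_k$ are observed, in rounds $t_1,\dots,t_k$ respectively. The word $a_{t_{j+1}}=w_{<i_{j+1}}$ contains the label $\hat b_{t_j}$, so regularity forces $t_{j+1}\ge t_j+\sigma$. Therefore
$$k\le1+(T-1)/\sigma\le2T/\sigma\le n/4.\tag{4}$$

**Step 4 (the full class is hard).** Draw all entries of $\theta$ independently and uniformly. Let $\mathbb E_0$ denote expectation when the learner receives independent uniform letters. The likelihood ratio of $\theta$ against that process is
$$\ell_\theta(\zeta)=\prod_{t:\,a_t\text{ internal}}\big(1+\varepsilon\hat z_t\,\theta(a_t,\hat b_t)\big).$$
It factorizes over entries, so the entries of $\theta$ are independent given $\zeta$. If $\zeta$ is regular, an observed entry has conditional mean $\pm\varepsilon$, and every other entry has conditional mean $0$.

Given a regular $\zeta$, each score $S_\theta(w)$ is thus a sum of $n$ independent signs. Its mean is at most $\varepsilon n/4$ by (4). Hoeffding's inequality gives
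$$\Pr(w\text{ is good}\mid\zeta)\le e^{-\varepsilon^2n/32}\le\frac1{10T}.$$
The transcript contains at most $T$ leaves. Writing $I_\theta(\zeta)$ for the indicator of success, we obtain
$$\mathbb E_\theta\,\mathbb E_0[\ell_\theta I_\theta]\le\tfrac1{10}+\tfrac1{10}=\tfrac15.\tag{5}$$

**Step 5 (a small subclass is hard).** Put $K=10e^{L/4}$. Conditioning round by round gives $\mathbb E_0\ell_\theta^2\le(1+\varepsilon^2)^T\le e^{L/4}$. So for every $\theta$ and every learner,
$$\mathbb E_0\big[\ell_\theta\mathbf 1\{\ell_\theta>K\}\big]\le\mathbb E_0[\ell_\theta^2]/K\le1/10.\tag{6}$$

For every sequence $\zeta$ of $T$ action–letter pairs, define
$$F_\zeta(\theta)=\ell_\theta(\zeta)\,I_\theta(\zeta)\,\mathbf 1\{\ell_\theta(\zeta)\le K\}\in[0,K].$$
These functions do not depend on the learner. Draw $N=\lfloor e^L\rfloor$ independent uniform tables $\theta_1,\dots,\theta_N$. For a fixed $\zeta$, Hoeffding's inequality shows that
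$$\frac1N\sum_{i=1}^NF_\zeta(\theta_i)\le\mathbb E_\theta F_\zeta(\theta)+\frac1{10}\tag{7}$$
fails with probability at most $\exp(-N/(50K^2))$. Since $N\ge e^L/2$, $L\ge20\lambda$ and $e^{4\lambda}\ge10^4$,
$$\frac N{50K^2}\ge\frac{e^{L/2}}{10^4}\ge e^{6\lambda}.$$

There are at most $(2B)^{(n+2)T}$ sequences $\zeta$. By (3), $2B\le(10T)^4$, so the logarithm of their number is at most
$$98T^2\cdot4\lambda\le1176\,T^3\le e^{4\lambda}.$$
By a union bound, some choice of $\theta_1,\dots,\theta_N$ satisfies (7) for all $\zeta$ simultaneously. Let $\mathcal M$ consist of these models.

**Step 6 (accumulating regret).** For any deterministic learner, (5)–(7) bound the success probability, averaged over $\theta_1,\dots,\theta_N$, by
$$\frac1{10}+\mathbb E_0\Big[\frac1N\sum_iF_\zeta(\theta_i)\Big]\le\frac1{10}+\frac15+\frac1{10}=\frac25.$$
Averaging over the random seed extends this to randomized learners. An unsuccessful run has total gap $\Delta T$, so some model has $\mathrm{Reg}_T\ge\frac35\Delta T$. Finally, (3) and the definition of a rate give
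$$\frac{r(4n)}{4n}\ge\frac{r(516\,T/m')}{516\,T/m'}\ge\frac{m'\,r(T/m')}{\sqrt{516}\;T}.$$
Since $3/(5\sqrt{516})>1/40$, part (a) follows. ∎

#### Part (b)

Let $\Delta=\min\{1,r(L)/L\}$. Take contexts $\{0,1,\dots,L\}$, actions $\{0,1\}$ and models $\theta\in\{0,1\}^L$. The outcome is the reward alone. In context $i\ge1$, action $\theta_i$ pays $\Delta$ and the other action pays $0$. In context $0$, both pay $0$. Without delay, one visit to context $i$ reveals $\theta_i$, so the regret at horizon $t$ is at most $\Delta\min\{t,L\}\le r(t)$.

Choose $u_1,\dots,u_L$ attaining $\Phi(L)$. Let $x_t$ be the least $i$ with $t\in Q_{u_i}$, or $0$ if there is none. If $s<t$ both lie in $Q_{u_i}$, then $s+d_s\ge u_i\ge t$. So no outcome from context $i$ is delivered until every round with that context has been played. For uniform $\theta$, the action in each such round is independent of $\theta_i$ and has expected gap $\Delta/2$. There are $\Phi(L)$ rounds with a nonzero context. ∎

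#### Proof of Corollary 1

The upper bounds follow from Theorem 1, together with $\mathrm{Reg}_T\le T$ and $\Phi(L)\le\sigma L$. When $\sigma\le r(T/L)$, the last quantity is at most $L\,r(T/L)$.

For the lower bounds, $m'\ge m/\lambda$ implies
$$m'\,r(T/m')\ge\frac m\lambda\,r\Big(\frac{\lambda T}m\Big)\ge\frac{m\,r(T/m)}{\sqrt\lambda}.$$
Theorem 2(a) now gives the first case. In the second case, take the larger of this bound and the bound $\frac12\min\{T,\sigma L\}$ from Theorem 2(b). ∎

### A.3 Proof of Theorem 3 (Decomposition)

We compare the posterior used in round $t$ with the posterior that is current when $y_t$ arrives. The median tolerates a constant discrepancy between them.

**Lemma 1 (A stale median remains accurate).** *If $\mathrm{TV}(q,q')\le1/4$, then for all $(x,a)$,*
$$H^2\big(\mathrm{med}_q(x,a),M^*(x,a)\big)\le20\,\mathbb E_{M\sim q'}H^2\big(M(x,a),M^*(x,a)\big).$$

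*Proof.* Let $v$ be the expectation on the right. By Markov's inequality, the models within distance $\sqrt{5v}$ of $M^*$ at $(x,a)$ have $q'$-mass at least $4/5$. Their $q$-mass therefore exceeds $1/2$. So $M^*$ has radius at most $\sqrt{5v}$, and so does the selected model. Two balls of mass greater than $1/2$ intersect, so their centers are within $2\sqrt{5v}$ of each other. ∎

**Main proof.**

**Step 1 (delivery order).** Let $k^-(t)$ be the number of deliveries before round $t$ is played. Let $k^+(t)\ge k^-(t)$ be the number of deliveries preceding that of $y_t$.

By (A2), these indices and all contexts are deterministic. The distribution $p_t$ is a function of $q_{k^-(t)}$. The fresh randomness that generates $(a_t,y_t)$ influences no other round until that pair is delivered. Consequently,
$$\text{given }\mathcal H_{k^+(t)},\qquad a_t\sim p_t\quad\text{and}\quad y_t\sim M^*(x_t,a_t).\tag{8}$$
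Call round $t$ *stale* if $\mathrm{TV}(q_{k^-(t)},q_{k^+(t)})>1/4$.

**Step 2 (regret of one round).** If $t$ is not stale, the choice of $p_t$, Lemma 1 and (8) give
$$\mathbb E_{a\sim p_t}\,g^{M^*}(x_t,a)\le\mathrm{dec}_\gamma+20\gamma\,\mathbb E\big[v_{k^+(t)+1}\mid\mathcal H_{k^+(t)}\big].$$
If $t$ is stale, the left side is at most $1$ and the right side is nonnegative. The map $t\mapsto k^+(t)+1$ is a permutation of $[T]$. Summing and applying Proposition 1 yields
$$\mathrm{Reg}_T\le T\,\mathrm{dec}_\gamma+40\gamma L+\mathbb E\,\#\{\text{stale rounds}\}.\tag{9}$$

**Step 3 (there are few large movements).** Set $\kappa_0=0$. Let $\kappa_j$ be the first $k>\kappa_{j-1}$ with $\mathrm{TV}(q_k,q_{\kappa_{j-1}})>1/8$, and call such an index a *jump*. If there is none, set $\kappa_j=T$. By Proposition 1, the number $\nu$ of jumps satisfies
$$\mathbb E\,\nu\le\frac{2L}{\log(17/16)}\le33L.$$

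**Step 4 (each jump affects one queue).** Suppose no jump lies in $(k^-(t),k^+(t)]$. Then $q_{k^-(t)}$ and $q_{k^+(t)}$ are both within $1/8$ of the posterior at the most recent jump, or of $q_0$ if there was none. So $t$ is not stale.

A stale round $t$ therefore has a jump $k$ in that interval. The $k$th delivery occurs at the end of some round $u$ with $t\le u\le t+d_t$, which means $t\in Q_u$. The stale rounds are thus covered by $\nu$ queues. By monotonicity and subadditivity, their number is at most $(1+\nu/L)\,\Phi(L)$. Its expectation is at most $34\,\Phi(L)$. Substituting into (9) completes the proof. ∎

### A.4 Proof of Proposition 1 (Posterior stability)

We use (8), which follows from (A2) and the definition of the algorithm alone. If the $k$th delivery comes from round $t$, define
$$U_k(M)=\sqrt{\frac{\phi_M(y_t\mid x_t,a_t)}{\phi_{M^*}(y_t\mid x_t,a_t)}},\qquad W_k=\frac1{|\mathcal M|}\sum_{M\in\mathcal M}\prod_{i\le k}U_i(M).$$
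The denominator is positive almost surely. We have $W_0=1$, and the term $M=M^*$ gives $W_k\ge e^{-L}$. By (8), conditionally on $\mathcal H_{k-1}$ and $a_t$,
$$\mathbb E\,U_k(M)=1-\tfrac12H^2\big(M(x_t,a_t),M^*(x_t,a_t)\big),\qquad\mathbb E\,U_k(M)^2\le1.\tag{10}$$

**Step 1 (estimation).** We have $W_k/W_{k-1}=\mathbb E_{M\sim q_{k-1}}U_k(M)$. Applying $\log z\le z-1$ and (10) gives
$$-L\le\mathbb E\log W_T\le-\tfrac12\,\mathbb E\sum_kv_k.$$
This is the first claim.

**Step 2 (movement).** For each $j$, put
$$G_j(M)=\prod_{\kappa_{j-1}<k\le\kappa_j}U_k(M),\qquad X_j=\mathbb E_{M\sim q_{\kappa_{j-1}}}G_j(M),\qquad Y_j=\mathbb E_{M\sim q_{\kappa_{j-1}}}G_j(M)^2.$$
Then $X_j=W_{\kappa_j}/W_{\kappa_{j-1}}$ and $q_{\kappa_j}=q_{\kappa_{j-1}}G_j/X_j$. By Cauchy–Schwarz,
$$1+4\,\mathrm{TV}^2(q_{\kappa_j},q_{\kappa_{j-1}})\le1+\chi^2(q_{\kappa_j}\,\|\,q_{\kappa_{j-1}})=Y_j/X_j^2.$$

By (10), the products of $U_k(M)^2$ started after $\kappa_{j-1}$ form a nonnegative supermartingale. Optional stopping, conditionally on $\mathcal H_{\kappa_{j-1}}$, gives $\mathbb E\,Y_j\le1$. Taking logarithms and telescoping,
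$$\mathbb E\sum_j\log\Big(1+4\,\mathrm{TV}^2(q_{\kappa_j},q_{\kappa_{j-1}})\Big)\le\sum_j\mathbb E[Y_j-1]-2\,\mathbb E\log W_T\le2L.\qquad∎$$

### A.5 Proof of Proposition 2 (Simulation)

Fix a context and a reference $\bar M$, and drop the context from the notation. Write $h_M(a)=H(M(a),\bar M(a))$. We first bound the effect of running an algorithm on $\bar M$ in place of $M$ by a sum of squared per-step discrepancies.

**Lemma 2 (Transport between models).** *Let $P$ and $\bar P$ be the laws of an undelayed algorithm's run under $M$ and $\bar M$. Let $\tau\le n$ be a stopping time, and put $\rho=\mathbb E_{\bar P}\sum_{t\le\tau}h_M(a_t)^2$. Every event $E$ determined by the first $\tau$ rounds satisfies*
$$\sqrt{\bar P(E)}\le\sqrt{P(E)}+\sqrt\rho.$$

*Proof.* Work under $\bar P$. For $t\le\tau$, let $1+\xi_t$ be the square root of the density ratio of $M(a_t)$ to $\bar M(a_t)$ at $y_t$. For $t>\tau$, let $\xi_t=0$. On $\{t\le\tau\}$, conditionally on the past and on $a_t$, and with $h=h_M(a_t)$,
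$$\mathbb E\,\xi_t=-h^2/2,\qquad\mathbb E\,\xi_t^2\le h^2.$$

Let $\psi(z)=(1-z)_+^2$. For $0\le z\le1$,
$$\mathbb E\,\psi\big(z(1+\xi_t)\big)\le\mathbb E(1-z-z\xi_t)^2\le(1-z)^2+z(1-z)h^2+z^2h^2\le\psi(z)+h^2.$$
For $z>1$, we have $\psi(z(1+\xi_t))\le\psi(1+\xi_t)\le\xi_t^2$, so the same bound holds. Hence $Z=\prod_{t\le n}(1+\xi_t)$ satisfies $\mathbb E_{\bar P}\,\psi(Z)\le\rho$.

Now $\mathbf 1_E\le Z\mathbf 1_E+(1-Z)_+$ and $\mathbb E_{\bar P}[Z^2\mathbf 1_E]\le P(E)$. The triangle inequality in $L^2(\bar P)$ finishes the proof. ∎

**Main proof.** Let $\bar f$ be the mean reward under $\bar M$, and let $\bar a$ maximize it. Define
$$\bar g(a)=\bar f(\bar a)-\bar f(a),\qquad\delta_M=\max_af^M(a)-\bar f(\bar a).$$
Since rewards lie in $[0,1]$ and $\mathrm{TV}\le H$,
$$|g^M(a)-\delta_M-\bar g(a)|=|\bar f(a)-f^M(a)|\le h_M(a).\tag{11}$$
For a measure $\mu$ on $\mathcal A$, write $\mu(F)=\sum_a\mu(a)F(a)$.

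**Step 1 (simulate at each scale).** For $j=0,\dots,J$, put $r_j=r(2^j)$. Take the undelayed algorithm for horizon $2^j$ given by (A3), and run it on $\bar M$ with the context held fixed. Stop at the first time $\tau$ with $\sum_{t\le\tau}\bar g(a_t)\ge5r_j$, or at $\tau=2^j$ if there is none. Let $\mu_j(a)$ be the expected number of plays of $a$ up to time $\tau$. Then
$$\mu_j(1)\le2^j,\qquad\mu_j(\bar g)\le5r_j+1\le6r_j.\tag{12}$$

**Step 2 (the simulation detects better models).** We claim that for every $M\in\mathcal M$,
$$\delta_M\ge5r_j/2^j\quad\Longrightarrow\quad\mu_j(h_M^2)\ge1/8.\tag{13}$$
Under the hypothesis, $\sum_{t\le\tau}(\delta_M+\bar g(a_t))\ge5r_j$ on every run, whichever way it stops. Let $E=\{\sum_{t\le\tau}h_M(a_t)^2\le1\}$. On $E$, (11) and Cauchy–Schwarz give
$$\sum_{t\le\tau}g^M(a_t)\ge5r_j-2^{j/2}\ge4r_j.$$
The algorithm has regret at most $r_j$ under $M$, and gaps are nonnegative. Markov's inequality therefore gives $P(E)\le1/4$.

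If $\mu_j(h_M^2)<1/8$, Markov's inequality also gives $\bar P(E)\ge7/8$. Lemma 2 would then imply $\sqrt{7/8}\le1/2+\sqrt{1/8}$, which is false. This proves (13).

**Step 3 (mix the scales).** The measure
$$\sum_{j=0}^J\frac{r_j}{4\,r_J\,2^j}\,\mu_j$$
has mass at most $\frac14\sum_j2^{-(J-j)/2}<1$. Place the remaining mass on $\bar a$ to obtain a distribution $p$, which does not depend on $M$. Since $r_j^2/2^j\le r_J^2/n$, (12) gives
$$p(\bar g)\le\tfrac32(J+1)\,r_J/n.\tag{14}$$

Fix $M\in\mathcal M$. If $\delta_M\ge5r_J/n$, let $j$ be the least index with $\delta_M\ge5r_j/2^j$. Then $j\ge1$, because $\delta_M\le1<5r_0$. By minimality, $\delta_M<5r_{j-1}/2^{j-1}\le10r_j/2^j$. By (13), $p(h_M^2)\ge r_j/(32\,r_J2^j)$, so $\delta_M\le320\,r_J\,p(h_M^2)$. Thus, whatever the value of $\delta_M$,
$$\delta_M\le5r_J/n+320\,r_J\,p(h_M^2).\tag{15}$$

**Step 4 (combine).** By the arithmetic–geometric mean inequality and $r_J^2\ge n$,
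$$p(h_M)\le\frac1{4r_J}+r_J\,p(h_M^2)\le\frac{r_J}{4n}+r_J\,p(h_M^2).$$
Adding this to (14) and (15), and using (11), gives
$$p(g^M)\le(2J+7)\,\frac{r(n)}n+321\,r(n)\,p(h_M^2)\qquad\text{for every }M\in\mathcal M.$$
The context and the reference were arbitrary, so the proposition follows. ∎
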